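# Tight Error Bounds for (t, n)-Incidence Counting from Randomly Flipped Indicator Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ owners publishes an indicator vector of length $m$ after flipping every bit with probability $(1-\eta)/2$, which ensures differential privacy. The $(t,n)$-incidence count is the number of positions at which exactly $t$ of the original vectors have a one. Alaggan, Cunche, and Minier estimate all these counts, with failure probability $\beta$, to additive error $O(mK\sqrt{\ln(n+1)})$, where $K=\eta^{-n}\sqrt{\ln(1/\beta)/m}$.

We determine the optimal error up to an absolute constant, jointly in all four parameters, when $\beta\le 1/10$, $n(1-\eta^2)\ge 1/8$, and $m/\ln(1/\beta)$ exceeds an absolute constant. For fixed $\eta$, the optimal error is of order
$$\frac{m}{\sqrt n}\,\min\Big\{K,\ \sqrt{\ln(e+K)}\Big\}.$$
In particular, accurate estimation remains possible for some vectors much shorter than the earlier bound requires. For fixed $\eta$ and sufficiently large $n$, no non-interactive protocol with the same pure differential privacy guarantee improves this order.

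We also treat the counts individually. For fixed $\eta$ and $1\le t\le n/2$, the length at which the $(t,n)$-incidence count becomes estimable from the flipped vectors, to error $m/4$ with probability $9/10$, is $\exp(\Theta(n^{1/3}t^{2/3}))$.

## 1 Introduction

Take $n$ bit vectors of length $m$, and let $a_j$ be the number of them that have a one in position $j$. The *incidence vector* $\mathbf\Phi=(\Phi_0,\dots,\Phi_n)$ is defined by $\Phi_t=|\{j:a_j=t\}|$. Viewed as sets, the vectors have an intersection of size $\Phi_n$ and a union of size $m-\Phi_0$.

The owners do not trust the analyst. Each therefore flips every one of its bits independently with probability $p=(1-\eta)/2$, where $0<\eta<1$. This sanitization is $\epsilon$-differentially private for $\epsilon=\ln\frac{1+\eta}{1-\eta}$ [2]. It turns $a_j$ into a random variable $\tilde a_j$, and $\mathbf\Phi$ into the histogram $\mathbf\Psi$ of the $\tilde a_j$. The analyst must output an estimate $\mathbf\Phi'$ for which $\|\mathbf\Phi'-\mathbf\Phi\|_\infty$ is small with probability at least $1-\beta$.

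Alaggan, Cunche, and Minier [1] introduced this problem. Their main theorem [1, Theorem 4.4] bounds the error of a linear program by
$$\sqrt{2m}\cdot O(\eta^{-n})\cdot\sqrt{\ln(1/\beta)}\cdot\sqrt{\ln(n+1)}. \tag{1}$$
Their lower bound is of order at most $\sqrt m/\log m$ and does not grow with $n$. We close this exponential gap with a new estimator and a matching lower bound.

### 1.1 Summary of Our Results

Throughout, $0<\beta\le1/10$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences. Put
$$M=\frac{m}{\ln(1/\beta)},\qquad \lambda=n(1-\eta^2),\qquad K=\frac{\eta^{-n}}{\sqrt M}.$$
When $K>e$, also put
$$D=\ln K,\qquad \ell=\ln\Big(e+\frac{D}{\lambda\eta^4}\Big).$$
Our results are stated in terms of the rate
$$\mathcal R_n=\frac1{\sqrt\lambda}\cdot\begin{cases}K&\text{if }K\le e,\\[2pt] \sqrt{1+D/\ell}&\text{if }K>e.\end{cases} \tag{2}$$

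**Upper Bound.** For $M\ge1$, our algorithm has error at most $Cm\min\{K,\mathcal R_n\}$ with probability at least $1-\beta$ (Theorem 4.3). The bound (1) is of order $mK\sqrt{\ln(n+1)}$, so we gain a factor of order at least $\sqrt{(1+\lambda)\ln(n+1)}$. For large $K$ the gain is much greater, since $K$ itself is replaced by at most $\sqrt{1+\ln K}$.

**Lower Bound.** For $M\ge C$ and $\lambda\ge1/8$, every estimator based on the flipped vectors needs error at least $cm\mathcal R_n$ (Theorem 5.6). The condition on $\lambda$ holds whenever $\epsilon\le3+\ln n$. Under these conditions every part of (2) is necessary, including the factor $\ell$, which matters only for small $\epsilon$.

As an example, fix $\eta$ and let $M=\eta^{-2(1-\gamma)n}$, with $0\le\gamma\le1/2$ and $n$ large. The optimal error is then $\Theta(m\sqrt{\gamma+1/n})$, whereas (1) is of order $m\,\eta^{-\gamma n}\sqrt{\ln n}$.

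**Other Sanitizers.** If $M\ge C$ and $\eta^{-(n-1)}\ge C$, every non-interactive $\epsilon$-differentially private protocol needs error at least $cm\mathcal R_{n-1}$ (Theorem 5.7). This matches our upper bound up to a factor depending only on $\epsilon$.

**Individual Counts.** The same algorithm is more accurate near the two ends of the histogram. For fixed $\eta$, $\beta=1/10$, and $1\le t\le n/2$, it estimates $\Phi_t$ and $\Phi_{n-t}$ to error $m/4$ once $\ln m$ is a large enough multiple of $n^{1/3}t^{2/3}$. This order is optimal for flipped vectors (Theorem 6.1).

Sections 2 and 3 give background and related work. Section 4 presents and analyzes the algorithm, and Section 5 proves the lower bounds. Section 6 treats individual counts, and Section 7 concludes. Two proofs are deferred to the appendices.

## 2 Background

### 2.1 Differential Privacy

**Definition 2.1** ($\epsilon$-Differential Privacy [6]). A randomized map $\mathcal F$ on $\{0,1\}^m$ is *$\epsilon$-differentially private* if $\Pr[\mathcal F(x)\in A]\le e^\epsilon\Pr[\mathcal F(x')\in A]$ for every event $A$ and all $x,x'$ differing in one bit.

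In a *non-interactive $\epsilon$-differentially private protocol*, each owner applies such a map to its own vector, with independent private coins, and sends the result to the analyst. The maps may differ between owners. They may also depend on public coins, provided they are private for every value of those coins.

**Definition 2.2** (Accuracy). An estimator or protocol is *$(\alpha,\beta)$-accurate* if $\Pr[\|\mathbf\Phi'-\mathbf\Phi\|_\infty>\alpha m]\le\beta$ for every input.

### 2.2 Three Known Results

**Fact 2.3** (Bernstein's inequality in Hilbert space [15]). Let $V_j$ be independent centered random vectors in a Hilbert space, with $\|V_j\|\le B$ and $\sum_j\mathbb E\|V_j\|^2\le V$. Then $\Pr[\|\sum_jV_j\|\ge s]\le2\exp(-s^2/(2V+2Bs/3))$.

**Fact 2.4** (Bretagnolle–Huber; see [18]). The two error probabilities of any test between distributions $P$ and $P'$ sum to at least $\frac12\exp(-\mathrm{KL}(P\|P'))$.

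**Fact 2.5** (Paturi [14]). There is an absolute constant $c_P>0$ with the following property. For integers $1\le s\le B/2$, no polynomial of degree less than $c_P\sqrt{sB}$ is within $1/3$ of the indicator of $\{s\}$ at all points of $\{0,\dots,B\}$.

## 3 Related Work

Private incidence counting was studied by Dwork, Naor, Pitassi, Rothblum, and Yekhanin [7], and more recently by Wu and Pagh [20]. In both works noise is applied to the aggregated counts $a_j$, so it does not accumulate over $n$ separately sanitized vectors. Ghazi et al. [9] avoid that accumulation through cryptography. In the flipping model, Vinterbo [19] analyzes the unbiased estimator of the full joint distribution of the $n$ bits. The best earlier bound we know for the simultaneous estimation of $\mathbf\Phi$ in this model is (1).

The closest techniques come from population recovery. Polyanskiy, Suresh, and Wu [16] and De, O'Donnell, and Servedio [5] show that $\exp(\Theta(n^{1/3}))$ flipped samples are necessary and sufficient to estimate the probability of the all-zero string, at fixed noise and small fixed accuracy. That problem corresponds to $t=0$. From these papers we take the use of generating polynomials and complex analysis, including the three-circles theorem on ellipses. The upper bound in Theorem 6.1 extends their arc argument, which goes back to Borwein and Erdélyi [3], to every $t$.

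For a single linear functional, [16] and Polyanskiy and Wu [17] relate the optimal risk to an abstract extremal problem, which then has to be solved for the model at hand. We obtain an explicit rate for all $n+1$ counts at once. Discarding the noisiest frequencies, as our analysis does, is classical in deconvolution [8].

For two parties and constant $\epsilon$, lower bounds of order $\sqrt m$ are due to McGregor et al. [13] and Haitner, Mazor, Silbak, and Tsfadia [11]. Chakraborty, Auddy, and Cai [4] give optimal rates for private correlation estimation by two servers. Our lower bound uses the product form of a private likelihood, as in Kairouz, Oh, and Viswanath [12]. It also uses a data-processing step of the kind applied to correlation estimation by Hadar, Liu, Polyanskiy, and Shayevitz [10]. Its main new ingredient is a signed mixture of binomial distributions with a narrow peak, which multiplication by parity hides from the analyst.

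## 4 Upper Bounds

Encode the bits 0 and 1 as the signs $+1$ and $-1$. Let $x_{ij}$ be the sign of owner $i$ in position $j$, and let $y_{ij}$ be its sanitized version, so that $\mathbb Ey_{ij}=\eta x_{ij}$. Write $\hat{\mathbf\Phi}=\mathbf\Phi/m$ and $\hat{\mathbf\Psi}=\mathbf\Psi/m$, and let $\mathrm i$ be the imaginary unit. For $v\in\mathbb R^{n+1}$, $0\le s\le n$, and $u\in\mathbb C$, define
$$Q_v(u)=\sum_{t=0}^nv_t(u+\mathrm i)^{n-t}(u-\mathrm i)^t,\qquad q_s(u)=(u+\mathrm i/\eta)^{n-s}(u-\mathrm i/\eta)^s,$$
$$\sigma(u)=\eta^{-n}\big(1+\eta^2|u|^2+2\eta^2|\operatorname{Im}u|\big)^{n/2}.$$

**Proposition 4.1.** *We have $\frac1m\sum_j\mathbb E\,q_{\tilde a_j}=Q_{\hat{\mathbf\Phi}}$. Moreover, $\mathbb E|q_{\tilde a_j}(u)|^2\le\sigma(u)^2$ for all $j$ and $u$.*

*Proof.* The factors of $q_{\tilde a_j}(u)=\prod_i(u+\mathrm iy_{ij}/\eta)$ are independent. Factor $i$ has mean $u+\mathrm ix_{ij}$ and second absolute moment $|u|^2+\eta^{-2}+2x_{ij}\operatorname{Im}u$. ∎

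We also record some elementary bounds. Let $\xi=\ln(1/\eta)/(1-\eta^2)$. If $M\ge1$ and $K>e$, then
$$D\le\lambda\xi,\qquad \tfrac12\le\xi\le1\ \text{ for }\eta\ge\tfrac12,\qquad \ln\tfrac1\eta\le\xi\le\tfrac43\ln\tfrac1\eta\ \text{ for }\eta\le\tfrac12. \tag{3}$$

### 4.1 The Estimation Algorithm

**Intuition.** On the real line, $Q_v$ is a rescaled Fourier transform of $v$. Sanitization does the most damage to the frequencies near $u=0$, which correspond to the parity of $a_j$. The transform of a probability vector is bounded, so losing a band of frequencies costs no more than the width of that band. This is how $K$ becomes $\sqrt{\ln K}$. When $\eta$ is small, we narrow the lost band further by also fitting $Q_v$ on a circle in the complex plane.

For $|\theta|\le\pi/2$, let
$$\Gamma(\theta)=\big(1-(1-\eta^2)\sin^2\theta\big)^{n/4}\le e^{-\lambda\theta^2/\pi^2}.$$
If $K>e$, put $L=(D/(\lambda\eta^4))^{1/5}$ and $R=L\sqrt{D/n}$. Otherwise put $R=1$. Let $\nu$ be the average of three probability measures:

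- $\nu_0$, the law of $\tan\theta$ for $\theta$ uniform on $(-\pi/2,\pi/2)$;
- $\nu_1$, the law of $\tan\theta$ for $\theta$ with density proportional to $\Gamma$;
- $\nu_2$, the uniform measure on the circle $|u|=R$.

On polynomials of degree at most $n$ we use the Hilbert norm $\|f\|_*=(\int|f|^2\sigma^{-2}\,d\nu)^{1/2}$.

> **Algorithm 1** (Truncated Least Squares). The input is $\hat{\mathbf\Psi}$, $m$, $\eta$, and $\beta$.
>
> 1. Form $\bar Q=\sum_s\hat\Psi_s\,q_s$, where the sum is over those $s$ with $\|q_s\|_*\le\sqrt M$.
> 2. Find a probability vector $\hat{\mathbf\Phi}'\in\mathbb R^{n+1}$ that minimizes $\|Q_{\hat{\mathbf\Phi}'}-\bar Q\|_*$.
> 3. Return $\mathbf\Phi'=m\hat{\mathbf\Phi}'$.

Step 2 is a convex quadratic program in $n+1$ variables whose coefficients are one-dimensional integrals. The algorithm reads only sanitized data, so it preserves $\epsilon$-differential privacy.

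### 4.2 Upper Bounding the Additive Error

Let $v=\hat{\mathbf\Phi}'-\hat{\mathbf\Phi}$, so that $\|v\|_1\le2$ and $\|v\|_\infty\le1$. The following lemma is the only probabilistic step.

**Lemma 4.2.** *With probability at least $1-\beta$,*
$$\int\frac{|Q_v|}{\sigma}\,d\nu_k\le\frac{18}{\sqrt M}\qquad\text{for }k=0,1,2. \tag{4}$$

*Proof.* Let $V_j=q_{\tilde a_j}$ and $\bar V_j=V_j\mathbf 1\{\|V_j\|_*\le\sqrt M\}$, so that $\bar Q=\frac1m\sum_j\bar V_j$. Proposition 4.1 gives $\mathbb E\|V_j\|_*^2\le1$. Hence $\|\mathbb EV_j-\mathbb E\bar V_j\|_*\le1/\sqrt M$.

Apply Fact 2.3 to $\bar V_j-\mathbb E\bar V_j$, with $B=2\sqrt M$, $V=m$, and $s=4m/\sqrt M$. The failure probability is at most $2\beta^2\le\beta$. Outside this event, $\|\bar Q-Q_{\hat{\mathbf\Phi}}\|_*\le5/\sqrt M$. Since $\hat{\mathbf\Phi}$ is feasible in Step 2, it follows that $\|Q_v\|_*\le10/\sqrt M$. The Cauchy–Schwarz inequality and $\nu_k\le3\nu$ now give (4). ∎

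**Theorem 4.3.** *Let $n\ge1$, $0<\eta<1$, $0<\beta\le1/10$, and $M\ge1$. For every input, with probability at least $1-\beta$, the output of Algorithm 1 satisfies*
$$\|\mathbf\Phi'-\mathbf\Phi\|_\infty\le Cm\min\{K,\mathcal R_n\}.$$

*Proof.* Assume (4), and write $Q=Q_v$. Since $(\tan\theta\pm\mathrm i)\cos\theta=\pm\mathrm ie^{\mp\mathrm i\theta}$, we have
$$F(\theta):=|Q(\tan\theta)|\cos^n\theta=\Big|\sum_tv_t(-e^{2\mathrm i\theta})^t\Big|\le2. \tag{5}$$
Fourier inversion gives $\|v\|_\infty\le\frac1\pi\int_{-\pi/2}^{\pi/2}F$.

Observe that $\sigma(\tan\theta)\cos^n\theta=\eta^{-n}\Gamma(\theta)^2$. Also, $\Gamma$ decreases in $|\theta|$ and $\int\Gamma\le C\min\{1,\lambda^{-1/2}\}$. Thus (4) for $\nu_1$ gives, for every $0\le\theta_0\le\pi/2$,
$$\int_{\theta_0\le|\theta|<\pi/2}F\le CK\,\Gamma(\theta_0)\min\{1,\lambda^{-1/2}\}. \tag{6}$$
Taking $\theta_0=0$ proves the bound $CK$, and it proves the whole theorem when $K\le e$. From now on $K>e$, so $D>1$ and $\ell=\ln(e+L^5)$.

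*Case 1: $L\le4000$.* Take $\theta_0=\min\{\pi/2,\pi\sqrt{D/\lambda}\}$. Either the range of integration in (6) is empty, or $\Gamma(\theta_0)\le1/K$. Therefore
$$\int F\le4\theta_0+C/\sqrt\lambda\le C\sqrt{D/\lambda}.$$
This is at most $C\mathcal R_n$, because $\ell\le C$.

*Case 2: $L>4000$.* By (3), $L^5\le\xi\eta^{-4}$. This forces $\eta<1/2$. Consequently $\lambda\ge3n/4$, $\xi\le1/\eta$, and $L\le1/\eta$. It follows that
$$n\eta^2R^2=\eta^2L^2D\le D,\qquad n\eta^2R=\sqrt{n/\lambda}\;DL^{-3/2}\le D.$$
Hence $\sigma\le\eta^{-n}e^{3D/2}$ on the circle $|u|=R$. By (4) for $\nu_2$, the mean of $|Q|$ on that circle is at most $18e^{5D/2}$. Cauchy's formula gives
$$|Q(u)|\le36e^{5D/2}\le e^{7D}\qquad\text{for }|u|\le R/2. \tag{7}$$

Put $r=1+D/\ell\le2D$, $w=\sqrt{r/n}$, and $k=52r$. If $k>n/2$, then $\mathcal R_n\ge c$, and the bound $\|v\|_\infty\le1$ suffices. So assume $k\le n/2$.

On $[-w,w]$, inequality (5) gives $|Q|\le2e^{r/2}\le e^{2r}$. We interpolate between this bound and (7) by applying Hadamard's three-circles theorem to
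$$z\mapsto Q\big(w(z+1/z)/2\big),\qquad 1\le|z|\le\varrho:=R/(2w).$$
The inner circle is mapped onto $[-w,w]$ and the outer circle into the disc of (7). Moreover $\varrho\ge L/3$, so $\ln\varrho\ge\ell/7$. A real $u$ with $w\le|u|\le R/4$ has a preimage satisfying $1\le|z|\le2|u|/w\le\varrho$. For such $u$,
$$\ln|Q(u)|\le2r+7D\,\frac{\ln(2|u|/w)}{\ln\varrho}\le k\ln\frac{2|u|}{w}. \tag{8}$$

Since $k\le n/2$, Bernoulli's inequality gives, for real $u$,
$$(1+u^2)^{n/2}\ge\Big(1+\frac{nu^2}{2k}\Big)^k\ge\Big(\frac{u^2}{104w^2}\Big)^k. \tag{9}$$
By (8) and (9), $F(\arctan u)\le(208w/|u|)^k$ for $w\le|u|\le R/4$. We use this bound where $|u|>208w$, and $F\le2$ elsewhere. With $\theta_0=\arctan(R/4)$, this yields $\int_{|\theta|\le\theta_0}F\le Cw$.

For the remaining range, use (9) at $u=R/4$:
$$\Gamma(\theta_0)^2=\Big(\frac{1+\eta^2R^2/16}{1+R^2/16}\Big)^{n/2}\le e^{D/32}\Big(\frac{3328}{L^2}\Big)^k\le e^{D/32}L^{-k}\le e^{-2D}.$$
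The last step uses $k\ln L\ge52(D/\ell)(\ell/7)$. So (6) is at most $C/\sqrt\lambda$, and altogether $\int F\le C\sqrt{r/\lambda}=C\mathcal R_n$. ∎

**Parameter Selection.** Since $\mathcal R_n\le K/\sqrt\lambda$, error $\alpha m$ with $\alpha\le1$ is guaranteed once $M\ge C\eta^{-2n}/(\lambda\alpha^2)$. For fixed $\eta$ and $C_\eta/\sqrt n\le\alpha\le1$, the value $M=\eta^{-2n}e^{-c_\eta\alpha^2n}$ already suffices. Here and below, the constants $c_\eta$ and $C_\eta$ depend only on $\eta$.

## 5 Lower Bounds

We construct two input distributions whose incidence vectors differ but whose sanitized versions are hard to distinguish. Let $d=n-1$ and $\Lambda=1+d(1-\eta^2)$. Let $B_b$ be the mass function of $\mathrm{Binomial}(d,(1-b)/2)$, extended by zero to all integers.

**Definition 5.1** (Peak). A *peak* is a finite real combination $g=\sum_k\omega_kB_{b_k}$ with all $b_k\in[0,\eta^2]$ and $\|g\|_1\le1$. Its *height* is $\max_t\,(g(t)+g(t-1))$, and its *cost* is $\sum_k|\omega_k|$.

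Negative coefficients allow a peak to be narrower, and hence higher, than any of its components. The next lemma bounds the cost of doing so. It is proved in Appendix A.

**Lemma 5.2.** *There is an absolute constant $C_1$ such that the following hold.*

1. *Some peak has cost $1$ and height at least $c/\sqrt\Lambda$.*
2. *For every real $1\le r\le\Lambda$, some peak has height at least $c\sqrt{r/\Lambda}$ and cost at most $\exp\big(C_1r\ln(e+r/(\Lambda\eta^4))\big)$.*

We prove both lower bounds in one model. In the *$\zeta$-model*, the first $d$ owners run any non-interactive $\epsilon$-differentially private protocol. The analyst also receives the last vector, with each bit flipped independently with probability $(1-\zeta)/2$. The flipping model is a special case with $\zeta=\eta$. With $\zeta=1$, the analyst can compute the last owner's message itself, so this case covers every non-interactive private protocol.

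**Lemma 5.3.** *Let $g$ be a peak of height $H>0$ and cost $\Omega$. Suppose that $0<\rho\le1$ satisfies $\rho\zeta\Omega\eta^d\le1/(4\sqrt M)$. Then every $(\alpha,\beta)$-accurate estimator in the $\zeta$-model has*
$$\alpha\ge\rho H/8-1/\sqrt M.$$

*Proof.* For $x\in\{\pm1\}^d$, put
$$\Pi_b(x)=\prod_i\frac{1+bx_i}2,\qquad \chi(x)=\prod_ix_i,\qquad G=\sum_k\omega_k\Pi_{b_k}.$$
The function $G$ spreads $g(t)$ evenly over the vectors with $t$ minus signs, so $\sum_x|G(x)|\le1$. Choose a probability mass function $\mu_1\ge|G|$, and let $\mu_2=\Omega^{-1}\sum_k|\omega_k|\Pi_{b_k/\eta^2}$.

*The inputs.* Independently for each position, draw $(X,W)\in\{\pm1\}^d\times\{\pm1\}$ from the distribution
$$\Pr[X=x,W=s]=\tfrac14\big(\mu_1(x)+\mu_2(x)+s\chi(x)G(x)\big).$$
Give $X$ to the first $d$ owners and $WZ$ to the last, where $Z$ is an independent sign. We compare the two hypotheses $\mathbb EZ=0$ and $\mathbb EZ=\rho$. The probabilities of $a_j=t$ under them differ by $\frac\rho4|g(t)+g(t-1)|$. So for some $t$, the two means of $\Phi_t$ differ by $m\rho H/4$.

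*The bias of one position.* Let $\tau$ consist of the public coins and the messages of the first $d$ owners. Condition on $\tau$ and on all variables belonging to positions other than $j$. By privacy and the independence of the private coins, the likelihood of $X_j=x$ is proportional to
$$f(x)=\prod_i(1+c_ix_i),\qquad\text{with all }|c_i|\le\eta.$$
For continuous messages, the likelihood is understood as a density.

If $|b|,|c_i|\le\eta$, then $(\eta-b)(\eta-c_i)\ge0$ and $(\eta+b)(\eta+c_i)\ge0$. Together these give $|b+c_i|\le\eta(1+bc_i/\eta^2)$. Hence the conditional mean of $W_j$ has absolute value
$$\frac{|\sum_x\chi Gf|}{\sum_x(\mu_1+\mu_2)f}\le\frac{\sum_k|\omega_k|\prod_i|b_k+c_i|}{\Omega^{-1}\sum_k|\omega_k|\prod_i(1+b_kc_i/\eta^2)}\le\Omega\eta^d. \tag{10}$$

*The divergence.* Let $Y_j$ be the sign received from the last owner in position $j$. The law of $\tau$ is the same under both hypotheses. Under the first, $Y$ is uniform and independent of $\tau$. Under the second, (10) gives
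$$\big|\mathbb E[Y_j\mid\tau,Y_1,\dots,Y_{j-1}]\big|\le\rho\zeta\Omega\eta^d.$$
A sign with mean $b$ has KL divergence at most $b^2$ from a uniform sign. By the chain rule, the analyst's view under the second hypothesis has divergence at most $m/(16M)=\frac1{16}\ln(1/\beta)$ from its view under the first.

*The test.* By Hoeffding's inequality, $\Phi_t$ is within $m/\sqrt M$ of its mean except with probability $2\beta^2\le\beta$. If $\alpha+1/\sqrt M<\rho H/8$, then choosing the mean nearer to $\Phi'_t$ gives a test whose error probabilities sum to at most $4\beta$. By Fact 2.4, this sum is at least $\frac12\beta^{1/16}$, which exceeds $4\beta$ for $\beta\le1/10$. This is a contradiction. ∎

**Lemma 5.4.** *Let $(n',\zeta)$ be either $(n,\eta)$ or $(n-1,1)$. Suppose that $n'(1-\eta^2)\ge1/8$ and $M\ge1$. Then every $(\alpha,\beta)$-accurate estimator in the $\zeta$-model has $\alpha\ge c\mathcal R_{n'}-1/\sqrt M$.*

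*Proof.* Evaluate $\lambda,K,D,\ell$ at $n'$. In both cases $\lambda\le\Lambda\le9\lambda$, and the condition of Lemma 5.3 reads $\rho\Omega\le K/4$.

Let $c_1=\min\{1/2,1/C_1\}$. The first peak of Lemma 5.2, with $\rho=\min\{1,K/4\}$, has $\rho H\ge c\min\{1,K\}/\sqrt\lambda$. This proves the claim if $K\le e$ or $D/\ell\le1/c_1$.

Otherwise put $r=c_1D/\ell\ge1$. We first check that $r\le\Lambda$. For $\eta\ge1/2$ this follows from (3). For $\eta<1/2$, the function $x\mapsto x/\ln(e+x\eta^{-4})$ is increasing, so (3) gives
$$\frac{D}{\lambda\ell}\le\frac{\xi}{\ln(e+\xi\eta^{-4})}\le\frac{\xi}{\ln(1/\eta)}\le\frac43,$$
and again $r\le\Lambda$.

Since $r\le D$ and $\Lambda\ge\lambda$, the second peak of Lemma 5.2 has cost at most $e^{C_1r\ell}\le K$. Its height is at least $c\mathcal R_{n'}$. Apply Lemma 5.3 with $\rho=1/4$. ∎

In the flipping model, the term $1/\sqrt M$ can be absorbed by a separate lower bound.

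**Lemma 5.5.** *If $\lambda\ge1/8$ and $M\ge C$, then every $(\alpha,\beta)$-accurate estimator based on the flipped vectors has $\alpha\ge c/\sqrt M$.*

*Proof.* Let the $a_j$ be independent fair bits. When $a_j=1$, give the single one to a uniformly random owner. The two possible laws of a sanitized position are exchangeable, so their total variation distance equals that between the two laws of $\tilde a_j$. By unimodality, this distance is $\eta\max_s\Pr[\mathrm{Binomial}(n-1,p)=s]$.

We have $|1-p+pe^{\mathrm i\phi}|^2=1-(1-\eta^2)\sin^2(\phi/2)\ge\eta^2$. Fourier inversion therefore bounds the distance by
$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-p+pe^{\mathrm i\phi}|^n\,d\phi\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sin^2(\phi/2)/16}\,d\phi=:1-c_0,$$
where $c_0>0$.

We may thus generate each sanitized position, with probability $c_0$, from a law that does not depend on $a_j$. Let $J$ be the set of positions generated in this way. Reveal $J$, and all $a_j$ with $j\notin J$, to the analyst. Given this view, $\Phi_1$ is a known number plus a $\mathrm{Binomial}(|J|,1/2)$ variable. Also, $|J|\ge c_0m/2$ with probability greater than $1/2$.

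For $k\ge C\ln(1/\beta)$ we have the standard estimate
$$\Pr\big[\mathrm{Binomial}(k,\tfrac12)>k/2+c\sqrt{k\ln(1/\beta)}\big]\ge2\beta.$$
For small $\beta$, it follows from Stirling's lower bound $ce^{-Cs^2/k}$ on the tail beyond $k/2+s$, valid for $0\le s\le k/4$. For the remaining $\beta\le1/10$, it follows from the central limit theorem. By symmetry of the binomial distribution, any estimate misses $\Phi_1$ by more than $cm/\sqrt M$ with probability greater than $\beta$. ∎

**Theorem 5.6.** *Let $0<\beta\le1/10$, $n(1-\eta^2)\ge1/8$, and $M\ge C$. Every $(\alpha,\beta)$-accurate estimator based on the flipped vectors has $\alpha\ge c\mathcal R_n$. Hence the optimal additive error is $\Theta(m\mathcal R_n)$, with absolute implied constants.*

*Proof.* Lemmas 5.4 and 5.5 give $c\mathcal R_n\le\alpha+1/\sqrt M\le C\alpha$. The matching upper bound is Theorem 4.3. ∎

**Theorem 5.7.** *Let $0<\beta\le1/10$, $\eta^{-(n-1)}\ge C$, and $M\ge C$. Every $(\alpha,\beta)$-accurate non-interactive $\epsilon$-differentially private protocol has $\alpha\ge c\mathcal R_{n-1}$.*

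*Proof.* Evaluate $\lambda,K,D,\ell$ at $n-1$, and put $N=\eta^{-(n-1)}=e^{\lambda\xi}$. For $N\ge C$, the bounds on $\xi$ in (3) give $1/8\le\lambda\le2\ln N$. By Lemma 5.4, it suffices to show that $\mathcal R_{n-1}\sqrt M$ exceeds any given constant once $N$ and $M$ are large.

If $M\ge N$, then
$$\mathcal R_{n-1}\sqrt M\ge\min\{N,\sqrt M\}/\sqrt\lambda\ge\sqrt{N/(2\ln N)}.$$
If $M<N$, then $K>\sqrt N>e$ and $D\ge\lambda\xi/2$. By (3), $\ell\le\ln(e+\xi\eta^{-4})\le C\xi$. Hence $\mathcal R_{n-1}\sqrt M\ge c\sqrt M$. ∎

For fixed $\eta$, (3) shows that $1\le\ell\le C_\eta$. Both $\mathcal R_n$ and $\mathcal R_{n-1}$ are therefore of order $\min\{K,\sqrt{\ln(e+K)}\}/\sqrt n$. Under the conditions of Theorem 5.7, flipping followed by Algorithm 1 is thus optimal among non-interactive protocols, up to a factor depending only on $\epsilon$.

## 6 Individual Counts

The rate (2) is set by the hardest count. An analyst may instead care only about elements that appear in very few of the sets, or in nearly all of them. Algorithm 1 adapts to this without being told which counts are wanted. Write $\bar t=\min\{t,n-t\}$.

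**Theorem 6.1.**

1. *Let $M>1$ and $0<\beta\le1/10$. With probability at least $1-\beta$, Algorithm 1 satisfies, for all $t$ simultaneously,*
$$|\Phi'_t-\Phi_t|\le Cm\,2^{\bar t}\exp\Big(-c\min\Big\{\ln M,\ \frac{\eta(\ln M)^{3/2}}{\sqrt\lambda}\Big\}\Big).$$
*In particular, for $\beta=1/10$ and $\bar t\ge1$, the error is at most $m/4$ whenever $m\ge\exp(C_\eta n^{1/3}\bar t^{\,2/3})$.*

2. *If $C\le m\le\exp(c_\eta n^{1/3}\bar t^{\,2/3})$, then every estimator of $\Phi_t$ based on the flipped vectors errs, on some input, by more than $m/4$ with probability greater than $1/10$.*

The proof is in Appendix B. The exponent $n^{1/3}\bar t^{\,2/3}$ runs from the order $n^{1/3}$ of population recovery [5, 16] to the order $n$ of the full incidence vector.

## 7 Conclusion

We have determined the optimal error of incidence counting from flipped indicator vectors up to an absolute constant, for $\beta\le1/10$, $n(1-\eta^2)\ge1/8$, and $m\ge C\ln(1/\beta)$. The relative error is proportional to $K$ up to $K=e$, and beyond that point it grows no faster than $\sqrt{\ln K}$.

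For arbitrary non-interactive sanitizers, the gap between $\mathcal R_{n-1}$ and $\mathcal R_n$ can become unbounded as $\epsilon\to0$. Our lower bounds do not address interactive protocols or approximate differential privacy. We have not optimized the constants or evaluated the algorithm experimentally.

## A Constructing Narrow Peaks

*Proof of Lemma 5.2.* Let $P=B_{\eta^2}$. Its mean is $\mu=(\Lambda-1)/2$, and its variance is at most $\mu$. Let $t_0$ be a mode of $P$, so that $|t_0-\mu|\le1$. Chebyshev's inequality gives $P(t_0)\ge c/\sqrt\Lambda$. Thus $g=P$ proves part 1.

For part 2, we multiply $P$ by a narrow kernel and approximate that kernel by real exponentials. Put $h=\sqrt{\Lambda/r}\ge1$. For real $z$ with $|z|\le5/h$,
$$\sum_tP(t)e^{z(t-t_0)}\le e^{|z|}\exp\big(\mu(e^z-1-z)\big)\le e^{Cr}. \tag{11}$$

*The kernel.* Let $\Theta$ be the sum of two independent uniform variables on $[-\frac1{2h},\frac1{2h}]$. Define the Fejér kernel
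$$\kappa(s)=\mathbb Ee^{\mathrm i\Theta s}=\Big(\frac{\sin(s/2h)}{s/2h}\Big)^2.$$
It satisfies $\kappa\ge0$, $\kappa(0)=1$, and $\sum_{s\in\mathbb Z}\kappa(s)\le Ch$.

*The approximation.* Let $\delta=\min\{\eta^2,1/h\}$ and $N=\lceil C_2r\rceil$, where $C_2$ is a large absolute constant. Let $I_0,\dots,I_N$ be the Lagrange basis polynomials for the nodes $z_k=\delta k/N$. Set
$$\gamma_k=\mathbb EI_k(\mathrm i\Theta),\qquad\tilde\kappa(s)=\sum_{k=0}^N\gamma_ke^{z_ks}.$$
The $\gamma_k$ are real, because $\Theta$ is symmetric.

We have $|\mathrm i\Theta-z_k|\le2/h$ for every $k$. By the Hermite–Genocchi formula, a divided difference of order $N+1$ is at most the maximum modulus of the $(N+1)$-st derivative on the convex hull of its nodes, divided by $(N+1)!$. Applying this to the interpolation error of $z\mapsto e^{zs}$ at $\mathrm i\Theta$ gives
$$|\tilde\kappa(s)-\kappa(s)|\le\frac{(2|s|/h)^{N+1}}{(N+1)!}\,e^{|s|/h}\le2^{-N}e^{5|s|/h}. \tag{12}$$
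The product formula for $I_k$ gives
$$\sum_k|\gamma_k|\le\Big(\frac{2N}{\delta h}\Big)^N\sum_k\frac1{k!\,(N-k)!}\le\Big(\frac{4e}{\delta h}\Big)^N. \tag{13}$$

*The norm and the height.* Define
$$g_1(t)=\frac{P(t)\,\tilde\kappa(t-t_0)}{hP(t_0)}.$$
We have $P(t)\le P(t_0)$ and $hP(t_0)\ge c/\sqrt r$. For $C_2$ large enough, (11) and (12) therefore give
$$\|g_1\|_1\le C+C\sqrt r\,2^{-N}e^{Cr}\le C_3,\qquad g_1(t_0)+g_1(t_0-1)\ge\frac{1-2^{1-N}e^5}{h}\ge\frac1{2h},$$
where $C_3\ge1$ is absolute. Put $g=g_1/C_3$.

*The cost.* The function $P(t)e^{z_k(t-t_0)}$ is a multiple of a binomial mass function whose log-odds exceed those of $P$ by $z_k\in[0,\eta^2]$. The log-odds of $P$ are $-\ln\frac{1+\eta^2}{1-\eta^2}\le-2\eta^2$. So this mass function is $B_{b_k}$ for some $b_k\in[0,\eta^2]$, and by (11) the multiple is at most $e^{Cr}$.

Thus $g$ is a peak of height at least $c/h=c\sqrt{r/\Lambda}$. By (13), its cost is at most $C\sqrt r\,e^{Cr}(4e/(\delta h))^N$. Since $1/(\delta h)=\max\{1,\sqrt{r/(\Lambda\eta^4)}\}$, this is the stated bound. ∎

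## B Bounds for Individual Counts

*Proof of Theorem 6.1, part 1.* Assume (4), and let $f(z)=\sum_tv_tz^t$. Then $|f|\le2$ on the closed unit disc, and we may assume $f\ne0$. Substitute $e^{\mathrm i\phi}=-e^{2\mathrm i\theta}$ in (5), with $|\phi|\le\pi$. Under this substitution,
$$\sigma(\tan\theta)\cos^n\theta=\big(1+(\eta^{-2}-1)\sin^2(\phi/2)\big)^{n/2}\le e^{\lambda\phi^2/(8\eta^2)}.$$
This is at most $M^{1/4}$ for $|\phi|\le\phi_0:=\min\{1,\eta\sqrt{2\ln M/\lambda}\}$. So (4) for $\nu_0$ gives
$$\frac1{2\pi}\int_{-\phi_0}^{\phi_0}|f(e^{\mathrm i\phi})|\,d\phi\le18M^{-1/4}.$$

The function $\ln|f/2|$ is subharmonic and nonpositive, and the Poisson kernel at $|z|=1/2$ is at least $1/3$. Put $\omega=\phi_0/\pi$. Jensen's inequality gives, for $|z|=1/2$,
$$\ln\frac{|f(z)|}2\le\frac1{6\pi}\int_{-\phi_0}^{\phi_0}\ln\frac{|f(e^{\mathrm i\phi})|}2\,d\phi\le\frac\omega3\ln\frac{9M^{-1/4}}{\omega}\le C-\frac{\omega\ln M}{12}.$$
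Cauchy's estimate now yields $|v_t|\le C2^tM^{-\omega/12}$. The same argument applied to $z^nf(1/z)$ replaces $t$ by $n-t$. The last assertion of part 1 follows from $\lambda\le n$ and $n^{1/3}\bar t^{\,2/3}\ge\bar t$. ∎

*Proof of Theorem 6.1, part 2.* By complementing all bits, assume $1\le t\le n/2$. Let $\vartheta=4\eta^2/(1-\eta^2)$, and fix $\gamma>0$ sufficiently small in terms of $\eta$. We may assume that $n$ is large in terms of $\gamma$, since otherwise a small $c_\eta$ makes the range of $m$ empty. Put
$$s=\lceil\gamma^2t\rceil,\qquad B=\lfloor\gamma n^{2/3}s^{1/3}\rfloor,\qquad k=\lceil c_P\sqrt{sB}\rceil,\qquad n'=n-(t-s).$$
Then $2s\le B\le n/2\le n'$. Also $k\ge c'_\eta n^{1/3}t^{2/3}$ for some $c'_\eta>0$, and
$$\frac{B^2}{n'k}\le\frac{2\gamma^{3/2}}{c_P}\le\frac1{2e\vartheta}. \tag{14}$$

*The inputs.* By Fact 2.5 and linear programming duality, there is a function $\psi$ on $\{0,\dots,B\}$ with $\|\psi\|_1=1$ and $\psi(s)>1/3$ that is orthogonal to all polynomials of degree less than $k$. Its positive and negative parts, doubled, are two probability distributions. Their moments of order less than $k$ agree, and their masses at $s$ differ by more than $2/3$.

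Give all-one vectors to $t-s$ owners. Independently for each position, draw a number $A$ from one of the two distributions, and give ones to a uniformly random set of $A$ of the other $n'$ owners. The means of $\Phi_t$ under the two hypotheses differ by more than $2m/3$.

*The distance.* Take the sanitization of $n'$ zeros as the reference measure. The likelihood ratio of a sanitized one to a sanitized zero is $1+\sqrt\vartheta\,\varphi_i$, where $\varphi_i$ has mean 0 and variance 1 under the reference measure. The products $\prod_{i\in S}\varphi_i$ are orthonormal.

In the likelihood ratio of a sanitized position, the coefficient of such a product with $|S|=l$ is $\vartheta^{l/2}\,\mathbb E\binom Al/\binom{n'}l$. This coefficient is the same under both hypotheses when $l<k$, and it always lies in $[0,\vartheta^{l/2}(B/n')^l]$. By (14), the squared $L^2$ distance between the two likelihood ratios is at most
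$$\sum_{l\ge k}\binom{n'}l\vartheta^l\Big(\frac B{n'}\Big)^{2l}\le\sum_{l\ge k}\Big(\frac{e\vartheta B^2}{n'l}\Big)^l\le2^{1-k}.$$
The total variation distance between the two full views is therefore at most $m2^{-k/2}$. For $c_\eta$ small enough, this is at most $1/m\le1/10$.

*The test.* For $m\ge C$, the count $\Phi_t$ is within $m/12$ of its mean with probability at least $19/20$. An estimator with error at most $m/4$ and failure probability at most $1/10$ would then identify either hypothesis with probability at least $17/20$. This contradicts the bound on the total variation distance. ∎
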